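# A Short Convergence Proof for Federated Learning with Partial Model Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Pillutla et al. (2022) on the convergence of FedAlt, a federated algorithm that alternates between personal and shared parameters, for nonconvex losses with device sampling. The original proof removes a correlation between the two updates by simulating the idle devices. We bound this correlation directly, using the Cauchy–Schwarz inequality and an identity that compares the sampled devices with their complement. The proof uses no virtual iterates, drift recursion or sampling-variance formula. It covers the entire original range of step sizes and gives a smaller leading variance. The same tools prove the companion theorem for FedSim.

## 1 Introduction

In federated learning with partial personalization, $n$ devices train a common block of parameters $u$, and each device $i$ also keeps a private block $v_i$. Writing $V=(v_1,\dots,v_n)$, the problem is

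$$
\operatorname*{minimize}_{u,V}\quad F(u,V):=\frac1n\sum_{i=1}^n F_i(u,v_i).
$$

Only $m$ devices work in a given round. Under *FedSim*, they move both blocks together. Under *FedAlt*, they move the personal block first and the shared block afterwards.

Pillutla et al. (2022) proved that both methods approach stationarity at the rate $T^{-1/2}$ over $T$ rounds. Their main theorem concerns FedAlt. This is the harder case, because one random set of devices determines both the shared update and the function that this update should decrease. They resolve the dependence by *virtual full participation*: they run the local procedure on every device, bound the discrepancy with the real run, prove descent in terms of virtual gradients, and convert back. The argument rests on four claims and three technical lemmas.

**Contributions.**

- We prove the FedAlt theorem using *only the iterates that the algorithm computes*. The dependence reduces to one inner product, which takes one line to bound. Two elementary lemmas, both proved here, do the rest.
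- The result is *somewhat stronger*. The coupling term in the leading variance shrinks by a factor $(m/n)^2$, and the associated step-size limit grows by $(n/m)^2$. The sampled set need only have fixed size and uniform marginals.
- We derive the *FedSim theorem* from the same two lemmas.

**Related work.** The algorithms, assumptions and target bounds are due to Pillutla et al. (2022), and we keep their division of a FedAlt round into two steps. Theirs is the only earlier proof of the FedAlt theorem that we know. Chen et al. (2023) obtain sharper rates for simultaneous updates with additional outer step sizes, again through virtual sequences and a drift recursion. Shi et al. (2023) analyze a decentralized alternating method in which every device updates in every round. Zhu et al. (2026) compare the two update orders for deterministic block-gradient methods. The dependence studied here does not arise in these three settings.

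Our supporting tools are standard. Lemma 4 is a client-drift bound of the kind used by Karimireddy et al. (2020), proved by the classical induction that confines an Euler polygon to a ball. Lemma 5 is a pathwise form of the descent inequality for biased SGD (see Ajalloeian and Stich, 2020). The step-size tuning is the usual one, as in Pillutla et al. (2022). What we add is the treatment of the dependence in §2.2.

## 2 Algorithms and Convergence Analysis

In round $t$, the server sends $u^{(t)}$ to a random set $S^{(t)}$ of $m$ devices. Each of them starts from $(u^{(t)},v_i^{(t)})$ and runs SGD on $F_i$, with step sizes $\gamma_u$ and $\gamma_v$ for the two blocks.

- **FedAlt** takes $\tau_v$ steps in $v_i$ with $u$ frozen, then $\tau_u$ steps in $u$ with the new $v_i$ frozen.
- **FedSim** takes $\tau$ steps in the pair $(u,v_i)$.

The device stores its final personal block as $v_i^{(t+1)}$. The server averages the $m$ final shared blocks to form $u^{(t+1)}$. Idle devices leave their personal blocks unchanged. We write

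$$
p=m/n,\qquad q=1-p.
$$

We require only that, given the past, $S^{(t)}$ contains each device with probability $p$. Uniform sampling without replacement is a special case.

### 2.1 Assumptions

We work under the more general assumptions from the appendix of Pillutla et al. (2022). Their main text takes $\rho=0$.

**Assumption 1 (Smoothness).** Each $F_i$ is continuously differentiable. The gradient $\nabla_uF_i$ is $L_u$-Lipschitz in $u$, and $\nabla_vF_i$ is $L_v$-Lipschitz in $v_i$. Each is $\chi\sqrt{L_uL_v}$-Lipschitz in the other block.

**Assumption 2 (Bounded Variance).** Each local step uses a fresh independent sample. The resulting estimates of $\nabla_uF_i$ and $\nabla_vF_i$ are unbiased, with variances at most $\sigma_u^2$ and $\sigma_v^2$.

**Assumption 3 (Partial Gradient Diversity).** At every $(u,V)$,

$$
\frac1n\sum_{i=1}^n\|\nabla_uF_i(u,v_i)-\nabla_uF(u,V)\|^2\le\delta^2+\rho^2\|\nabla_uF(u,V)\|^2 .
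$$

We also assume $F\ge F^\star$ and put $\Delta F_0=F(u^{(0)},V^{(0)})-F^\star$. Stationarity is measured by

$$
\Delta_u^{(t)}=\|\nabla_uF(u^{(t)},V^{(t)})\|^2,\qquad
\Delta_v^{(t)}=\frac1n\sum_{i=1}^n\|\nabla_vF_i(u^{(t)},v_i^{(t)})\|^2 .
$$

### 2.2 The Dependence in FedAlt and the Complement of the Sample

Consider one round, leading from a fixed state $(u,V)$ to $(u^+,V^+)$ with sampled set $S$. For vectors $x_i$ and a set $I$ of devices, let $x_I=|I|^{-1}\sum_{i\in I}x_i$. Define

$$
g_i=\nabla_uF_i(u,v_i),\qquad g=\nabla_uF(u,V),\qquad e_i=\nabla_uF_i(u,v_i^+)-g_i .
$$

**The dependent term.** The shared update should follow $a=\nabla_uF(u,V^+)$, but it carries the sampling error $\xi=g_S-g$. Although $\mathbf E\xi=0$, the mean of $\langle a,\xi\rangle$ need not vanish, since $a$ also depends on $S$.

**Comparing with the complement.** Idle devices have $e_i=0$, and $g=p\,g_S+q\,g_{S^c}$. Therefore

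$$
a=g+p\,e_S,\qquad \xi=q\,(g_S-g_{S^c}),\tag{1}
$$

where we read $\xi=0$ if $m=n$. Since $g$ is not random,

$$
\mathbf E\langle a,\xi\rangle=pq\;\mathbf E\langle e_S,\;g_S-g_{S^c}\rangle .
$$

The vector $e_S$ is of the order of the step size, and the factor $pq$ is already explicit. Cauchy–Schwarz now suffices, however strongly the two vectors are correlated.

The full power of $q$ matters. The target bound has a factor $q$ on both $\delta^2$ and $\chi^2\sigma_v^2$, and an estimate $\mathbf E\|\xi\|^2=O(q)$ would supply only one of them.

### 2.3 Rates for FedAlt and FedSim

In the step-size formulas, a fraction with zero denominator is $+\infty$.

**Theorem 1 (Convergence of FedAlt).** *Under Assumptions 1–3, run FedAlt with $\gamma_u=\eta/(L_u\tau_u)$ and $\gamma_v=\eta/(L_v\tau_v)$, where*

$$
0<\eta\le\bar\eta:=\min\Big\{\frac1{24(1+\rho^2)},\ \frac1{128\chi^2pq},\ \frac{\sqrt p}{\chi}\Big\}.
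$$

*Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbf E\Big[\frac{\Delta_u^{(t)}}{L_u}+\frac{p\,\Delta_v^{(t)}}{L_v}\Big]
\le\frac{30\,\Delta F_0}{\eta T}+150\,(\eta s_1^2+\eta^2s_2^2),\tag{2}
$$

*where*

$$
s_1^2=\frac{q\delta^2+\sigma_u^2}{L_u}+(p+\chi^2p^2q)\frac{\sigma_v^2}{L_v},\qquad
s_2^2=(1-\tau_u^{-1})\frac{\delta^2}{L_u}+\frac{\chi^2\sigma_v^2}{L_v}.
$$

**Theorem 2 (Convergence of FedSim).** *Under Assumptions 1–3, run FedSim with $\gamma_u=\eta/(L_u\tau)$ and $\gamma_v=\eta/(L_v\tau)$, where*

$$
0<\eta\le\bar\eta:=\min\Big\{\frac1{12(1+\chi^2)(1+\rho^2)},\ \sqrt{\frac{p}{196(1-\tau^{-1})(1+\chi^2)(1+\rho^2)}}\Big\}.
$$

*Then (2) holds with*

$$
s_1^2=(1+\chi^2)\Big(\frac{q\delta^2+\sigma_u^2}{L_u}+\frac{p\sigma_v^2}{L_v}\Big),\qquad
s_2^2=(1+\chi^2)(1-\tau^{-1})\Big(\frac{\delta^2+\sigma_u^2}{L_u}+\frac{\sigma_v^2}{L_v}\Big).
$$

Both theorems are proved in Appendix A. Tuning $\eta$ gives the final rates.

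**Corollary 3 (Final Rates).** *In either theorem, suppose $\Delta F_0>0$ and take*

$$
\eta=\min\Big\{\bar\eta,\ \Big(\frac{\Delta F_0}{Ts_1^2}\Big)^{1/2},\ \Big(\frac{\Delta F_0}{Ts_2^2}\Big)^{1/3}\Big\}.
$$

*Then the left side of (2) is at most*

$$
180\,\frac{(\Delta F_0\,s_1^2)^{1/2}}{\sqrt T}+180\,\frac{(\Delta F_0^2\,s_2^2)^{1/3}}{T^{2/3}}+\frac{30\,\Delta F_0}{\bar\eta\,T}.
$$

*Proof.* In (2), bound $1/\eta$ by the sum of the reciprocals of the three candidates. Bound $\eta s_1^2$ using the second candidate and $\eta^2s_2^2$ using the third. ∎

**Comparison with the original statements.** Theorem 1 of Pillutla et al. (2022), and its detailed form in their Appendix A.3, give these bounds up to absolute constants with the variances

$$
\begin{aligned}
\sigma_{\mathrm{alt},1}^2&=\frac{q\delta^2+\sigma_u^2}{L_u}+(p+\chi^2q)\frac{\sigma_v^2}{L_v},\\
\sigma_{\mathrm{alt},2}^2&=(1-\tau_u^{-1})\frac{\delta^2+\sigma_u^2}{L_u}+\big(p(1-\tau_v^{-1})+\chi^2\big)\frac{\sigma_v^2}{L_v}.
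\end{aligned}
$$

These dominate the $s_1^2$ and $s_2^2$ of our Theorem 1 term by term. Their step-size limit differs from ours only in its middle entry, which is the smaller number $p/(128\chi^2q)$. Hence Theorem 1 and Corollary 3 contain their FedAlt results, including the explicit $1/T$ term. Theorem 2 is their FedSim theorem with explicit constants.

## 3 Discussion

The original variance $\sigma^2_{\mathrm{alt},1}$ contains $\chi^2q\sigma_v^2/L_v$, which pays for the gradient noise of simulated idle devices. That term is why the original FedAlt bound can exceed the FedSim bound at leading order. In our proof it is multiplied by $p^2$, and the leading variance in Theorem 1 never exceeds the one in Theorem 2.

This compares upper bounds only, and we do not claim that either is optimal. Like the original statements, ours show no variance reduction from averaging over devices or local steps. Chen et al. (2023) obtain such reductions for simultaneous updates.

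## Appendix A. Convergence Analysis: Complete Proofs

Section A.1 reduces both theorems to a one-round inequality, which §A.2 proves for FedAlt and §A.3 for FedSim. The two lemmas are in §A.4.

### A.1 Setup and Notation

**Normalization.** Change variables to $\sqrt{L_u}\,u$ and $\sqrt{L_v}\,v_i$. This divides $\Delta_u,\delta^2,\sigma_u^2$ by $L_u$, divides $\Delta_v,\sigma_v^2$ by $L_v$, and preserves $\chi,\rho,\eta$. We may therefore assume $L_u=L_v=1$.

**One round.** Condition on the history before a round, drop the index $t$, and use the notation of §2.2. It suffices to prove

$$
\frac{\mathbf EF(u^+,V^+)-F(u,V)}{\eta}\le-\frac{\Delta_u+p\Delta_v}{30}+5\eta s_1^2+5\eta^2s_2^2 .\tag{3}
$$

Indeed, taking full expectations, summing over rounds and using $F\ge F^\star$ turns (3) into (2).

**Sampling.** Write $\|X\|_{\rm rms}=(\mathbf E\|X\|^2)^{1/2}$. By Assumption 3,

$$
H^2:=\frac1n\sum_i\|g_i\|^2\le\delta^2+(1+\rho^2)\Delta_u .\tag{4}
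$$

For non-random quantities indexed by the devices, the expected average over $S$ equals the average over all devices. The same holds for $S^c$ when $m<n$. By Jensen's inequality, $g_S$ and $g_{S^c}$ thus have rms norm at most $H$, and (1) gives

$$
\mathbf E\xi=0,\qquad\|\xi\|_{\rm rms}\le2qH .\tag{5}
$$

### A.2 Convergence Analysis of FedAlt

*Proof of Theorem 1.* Put $W^2=\Delta_v+\sigma_v^2$ and $\theta=1-\tau_u^{-1}$. We apply Lemma 4 twice with $L=1$, noting that $(1-\eta)^{-2}\le1.1$ because $\eta\le1/24$.

**The $v$-step.** Given $S$ and $i\in S$, apply Lemma 4 to $F_i(u,\cdot)$, with $M_i^2=\|\nabla_vF_i(u,v_i)\|^2+\sigma_v^2$ and $r_i=\eta M_i/(1-\eta)$. Smoothness yields

$$
\mathbf E[F_i(u,v_i^+)\mid S]-F_i(u,v_i)\le-\eta\|\nabla_vF_i(u,v_i)\|^2+\eta M_ir_i+\tfrac12r_i^2,
$$

and the last two terms total at most $2\eta^2M_i^2$. Assumption 1 also gives $\mathbf E[\|e_i\|^2\mid S]\le\chi^2r_i^2$. Summing over $i\in S$ and taking expectations,

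$$
\frac{\mathbf EF(u,V^+)-F(u,V)}{\eta}\le-p\Delta_v+2\eta pW^2,\tag{6}
$$

$$
\mathbf E\|e_S\|^2\le\mathbf E\,\frac1m\sum_{i\in S}\|e_i\|^2\le\varepsilon^2:=1.1\,\eta^2\chi^2W^2 .\tag{7}
$$

**The $u$-step.** Given $(S,V^+)$ and $i\in S$, apply Lemma 4 to $F_i(\cdot,v_i^+)$, whose gradient at $u$ is $g_i+e_i$. Device $i$ moves its shared block by $-\eta(g_i+e_i+b_i+\zeta_i)$. Under this conditioning, $\zeta_i$ has mean zero and second moment at most $\sigma_u^2$, while $b_i$ has second moment at most $1.1\,\theta\eta^2(\|g_i+e_i\|^2+\sigma_u^2)$. By Jensen's inequality and (7),

$$
\mathbf E[\zeta_S\mid S,V^+]=0,\qquad\mathbf E\|\zeta_S\|^2\le\sigma_u^2,\qquad
\mathbf E\|b_S\|^2\le2.2\,\theta\eta^2(H^2+\varepsilon^2+\sigma_u^2).\tag{8}
$$

By (1), the server's update is

$$
u^+-u=-\eta(a+\beta+\nu),\qquad\beta=q\,e_S+b_S,\qquad\nu=\xi+\zeta_S .
$$

Smoothness of $F(\cdot,V^+)$ and Lemma 5 give

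$$
\frac{F(u^+,V^+)-F(u,V^+)}{\eta}\le-\tfrac12\|a\|^2+\tfrac12\|\beta\|^2+\eta\|\nu\|^2-\langle a,\nu\rangle .
$$

We bound the four terms using (5), (7) and (8):

$$
\begin{aligned}
-\tfrac12\mathbf E\|a\|^2&\le-\tfrac14\Delta_u+\tfrac12p^2\varepsilon^2,\\
\tfrac12\mathbf E\|\beta\|^2&\le\tfrac34q^2\varepsilon^2+4\theta\eta^2(H^2+\varepsilon^2+\sigma_u^2),\\
\eta\,\mathbf E\|\nu\|^2&\le4\eta q^2H^2+\eta\sigma_u^2,\\
-\mathbf E\langle a,\nu\rangle&=-p\,\mathbf E\langle e_S,\xi\rangle\le2pq\,\varepsilon H\le\eta qH^2+p^2q\,\varepsilon^2/\eta .
\end{aligned}
$$

The first line uses $\|g\|^2\le2\|a\|^2+2\|pe_S\|^2$. The second uses $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$. In the last two, the cross terms with $\zeta_S$ vanish because $a$ and $\xi$ are determined by $(S,V^+)$. The fourth line is the dependent term of §2.2.

**Collecting terms.** Add these four bounds to (6). Since $1.1\,(\frac12p^2+\frac34q^2+4\eta^2)\le1.1\,(\frac34+\frac1{144})\le\frac56$, the left side of (3) is at most

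$$
-\tfrac14\Delta_u-p\Delta_v+AH^2+BW^2+2\eta\sigma_u^2,
$$

where

$$
A=5\eta q+4\theta\eta^2,\qquad B=2\eta(p+\chi^2p^2q)+\tfrac56\eta^2\chi^2 .
$$

The condition $\eta\le\bar\eta$ implies

$$
(1+\rho^2)A\le\tfrac5{24}+\tfrac1{144}\le\tfrac14-\tfrac1{30},\qquad
B/p\le\tfrac1{12}+\tfrac1{64}+\tfrac56\le1-\tfrac1{30}.
$$

Substitute (4) and $W^2=\Delta_v+\sigma_v^2$. The gradient terms total at most $-(\Delta_u+p\Delta_v)/30$. The remainder is $A\delta^2+B\sigma_v^2+2\eta\sigma_u^2\le5\eta s_1^2+5\eta^2s_2^2$. This proves (3). ∎

**Remark.** One display in Appendix A.3 of Pillutla et al. (2022) evaluates $\Delta_u^{(t)}$ at $V^{(t+1)}$. That variant also follows, up to an absolute constant, because $\mathbf E\|a\|^2\le2\Delta_u+2\varepsilon^2\le2\Delta_u+3p\Delta_v+3\eta^2\chi^2\sigma_v^2$.

### A.3 Convergence Analysis of FedSim

*Proof of Theorem 2.* Put $\theta=1-\tau^{-1}$ and $L=1+\chi$. By Assumption 1, the full gradient $\nabla F_i$ is $L$-Lipschitz, since $L$ is the operator norm of $\left(\begin{smallmatrix}1&\chi\\\chi&1\end{smallmatrix}\right)$. From $L\le\frac54(1+\chi^2)$ and $L^2\le2(1+\chi^2)$, we get

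$$
\eta L(1+\rho^2)\le\tfrac19,\qquad\theta\eta^2L^2(1+\rho^2)\le\tfrac p{98}.\tag{9}
$$

Write $h_i=\nabla_vF_i(u,v_i)$. Given $S$ and $i\in S$, apply Lemma 4 to $F_i$ in both blocks at once. With superscripts marking the blocks,

$$
u^+-u=-\eta\big(g+b_S^u+(\xi+\zeta_S^u)\big),\qquad v_i^+-v_i=-\eta(h_i+b_i^v+\zeta_i^v).
$$

Given $S$, the noises $\zeta_i^u$ and $\zeta_i^v$ are centered with second moments at most $\sigma_u^2$ and $\sigma_v^2$, and

$$
\mathbf E[\|b_i\|^2\mid S]\le2\theta\eta^2L^2\big(\|g_i\|^2+\|h_i\|^2+\sigma_u^2+\sigma_v^2\big).
$$

With $Q_L$ as in Lemma 5, averaging the smoothness inequalities of the $F_i$ gives

$$
F(u^+,V^+)-F(u,V)\le Q_L(g,u^+-u)+\frac1n\sum_{i\in S}Q_L(h_i,v_i^+-v_i).
$$

Apply Lemma 5 to each term. The resulting inner products have mean zero, because $g$ and $h_i$ are not random. The biases satisfy $\|b_S^u\|^2+\frac1n\sum_{i\in S}\|b_i^v\|^2\le\frac1m\sum_{i\in S}\|b_i\|^2$. By (5), the left side of (3) is therefore at most

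$$
-\tfrac12(\Delta_u+p\Delta_v)+\eta L\,(4q^2H^2+\sigma_u^2+p\sigma_v^2)+\theta\eta^2L^2\,(H^2+\Delta_v+\sigma_u^2+\sigma_v^2).
$$

Substitute (4). By (9) and $\frac12-\frac49-\frac1{98}\ge\frac1{30}$, the gradient terms total at most $-(\Delta_u+p\Delta_v)/30$. The remainder is at most $5\eta s_1^2+2\eta^2s_2^2$. This proves (3). ∎

### A.4 Technical Lemmas

The first lemma expresses a whole local run as one perturbed gradient step.

**Lemma 4 (Local SGD).** *Let $\nabla f$ be $L$-Lipschitz and $0<\eta<1/L$. Starting from a fixed $x_0$, let*

$$
x_{k+1}=x_k-\frac\eta\tau\big(\nabla f(x_k)+z_k\big),\qquad k=0,\dots,\tau-1,
$$

*where $\mathbf Ez_k=0$ and $\mathbf E\|z_k\|^2\le\sigma^2$. Put $M^2=\|\nabla f(x_0)\|^2+\sigma^2$ and $r=\eta M/(1-\eta L)$. Then*

$$
\|x_\tau-x_0\|_{\rm rms}\le r,\qquad x_\tau-x_0=-\eta\big(\nabla f(x_0)+b+\zeta\big),
$$

*where $\|b\|_{\rm rms}\le(1-\tau^{-1})Lr$, and $\zeta=\frac1\tau\sum_kz_k$ is centered with $\|\zeta\|_{\rm rms}\le\sigma$.*

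*Proof.* We have $\|\nabla f(x_0)+z_k\|_{\rm rms}\le M$. So whenever $\|x_k-x_0\|_{\rm rms}\le r$, step $k$ has rms length at most $\frac\eta\tau(M+Lr)=r/\tau$. By induction, $\|x_k-x_0\|_{\rm rms}\le kr/\tau$ for all $k\le\tau$. Now take $b=\frac1\tau\sum_{k<\tau}(\nabla f(x_k)-\nabla f(x_0))$. Its first summand is zero, and each of the others has rms norm at most $Lr$. The bound on $\zeta$ is the triangle inequality. ∎

The second lemma is deterministic, so it applies under any dependence among its vectors.

**Lemma 5 (Perturbed Step).** *Let $Q_L(a,s)=\langle a,s\rangle+\frac L2\|s\|^2$ and $0<\eta\le1/(2L)$. For all vectors $a,\beta,\nu$,*

$$
\frac1\eta\,Q_L\big(a,-\eta(a+\beta+\nu)\big)\le-\tfrac12\|a\|^2+\tfrac12\|\beta\|^2+\eta L\|\nu\|^2-\langle a,\nu\rangle .
$$

*Proof.* Add $-\langle a,\nu\rangle$ to the sum of the two relations

$$
-\langle a,a+\beta\rangle=\tfrac12\big(\|\beta\|^2-\|a\|^2-\|a+\beta\|^2\big),\qquad
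\tfrac{\eta L}2\|a+\beta+\nu\|^2\le\tfrac12\|a+\beta\|^2+\eta L\|\nu\|^2 .\qquad∎
$$
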